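\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L_\infty}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\hA}{\widehat A}
\newcommand{\tA}{\widetilde A}
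\newcommand{\hB}{\widehat B}
\newcommand{\hC}{\widehat C}
\newcommand{\hP}{\widehat\Pi}
\newcommand{\me}{m_{\mathrm e}}
\newcommand{\ess}[1]{\|#1\|_{\mathrm e}}

\begin{document}
\title{\Large Estimating an optimal linear prediction operator from functional observations: When it can be done, and why uniqueness matters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal linear prediction operator between random functions need not be compact or unique, and in general it cannot be estimated consistently in operator norm. We determine when it can. If the covariance of the predictor is injective, a class of operators admits a consistent estimator if and only if it is norm separable. Without injectivity, we measure the error to the nearest optimal operator. A separable class can then still be estimated to any prescribed accuracy, but consistency may be impossible. For a class closed under compact perturbations, it is possible exactly when the class is separable and the essential minimum modulus of differences controls their essential norm. The scalar-plus-compact operators meet this condition. Allowing for one known multiplication operator besides the compact ones can violate it, even with independent Gaussian observations. All our estimators extend the usual post-dimension reduction estimator to the directions that it discards.\\[3pt]
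\noindent\textbf{MSC 2020}: 60G25, 62R10, 62G20.\\
\noindent\textbf{Keywords}: Linear prediction; functional data; non-compact operators; consistency; identification.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{Y_t,X_t\}_{t\ge1}$ be a stationary sequence of pairs of mean-zero random elements of a Hilbert space $\cH$. A bounded operator $A$ is an optimal linear prediction operator (OLPO) if it minimizes the mean squared prediction error (MSPE) $\E\|Y_t-BX_t\|^2$ among all bounded $B$. We ask when an OLPO can be estimated consistently in operator norm. This is the accuracy needed to predict the response to an arbitrary input curve, and not only to a typical one.

When $\cH=\R$, least squares settles the matter. \citet{Seo} stresses two difficulties in infinite dimensions. First, the OLPO is not unique unless the covariance of $X_t$ is injective, and injectivity is hard to justify from data. Second, even a unique OLPO may be out of reach. His example is the class
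\begin{equation}\label{eq:diag}
A=\sum_{j\ge1}a_jf_j\otimes f_j,\qquad 0<\underline a\le|a_j|\le\overline a,
\end{equation}
where $\{f_j\}$ is an orthonormal basis, and his explanation is that a finite sample cannot determine infinitely many coefficients that do not decay. He therefore sets consistency aside and proves that the usual post-dimension reduction estimator attains the minimal MSPE without it.

Where, then, is the boundary between the classes that can be estimated and those that cannot? Counting parameters does not locate it. On $L^2[0,1]$ we will see that multiplication by the indicator of $[0,h]$, with the single unknown $h$, cannot be estimated. Multiplication by an unknown continuous function plus an unknown compact operator can be, provided the OLPO is unique. Our answer has three parts.

\begin{enumerate}[(1)]
\item The best limiting error over any class $\cA$ is the infimum of the radii $r$ for which countably many balls of radius $r$ cover $\cA$. Under uniqueness, a consistent estimator exists if and only if $\cA$ is norm separable (Theorem~\ref{thm:unique}).
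\item Without uniqueness there is a second obstruction, although the unidentified part of the operator is left out of the loss. We characterize it exactly for classes closed under compact perturbations (Theorem~\ref{thm:main}, the main result). For instance, let $(Dx)(s)=sx(s)$. One estimator is consistent at every compact operator, and another at $D$ plus every compact operator, but no estimator is consistent at both.
\item Both obstructions occur with independent Gaussian observations. If the predictor has a known injective covariance with eigenvalues $\lambda_j$, separability remains necessary for all Borel classes if and only if $\sum_j\lambda_j^{1/2}<\infty$ (Propositions~\ref{prop:gauss1} and~\ref{prop:gauss2}).
\end{enumerate}

The closest consistency result is that of \citet{HK}, who treat Hilbert--Schmidt operators without conditions on the spacing of eigenvalues; see also \citet{Bosq}. The rates of \citet{MMS} and \citet{MR} also concern Hilbert--Schmidt operators. Rates for non-compact operators are given by \citet{dH} when the eigenvectors are known, and by \citet{CS} in Sobolev scales. \citet{RST} show that the operator norm ball is not uniformly learnable for prediction loss, and \citet{BF} study regularized estimators in nonidentified linear models. We know of no earlier characterization of the classes of OLPOs that admit a consistent estimator. Remark~\ref{rem:credit} lists the classical ideas that we use.

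Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:est} gives the main results. Section~\ref{sec:disc} treats Gaussian observations and the role of our one rate assumption, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Optimal linear prediction operators in Hilbert space}\label{sec:setup}

\subsection{Preliminaries}

The space $\cH$ is real, separable and infinite dimensional. We write $\cL$ for the bounded operators, $\|\cdot\|$ for their norm, $\cK$ for the compact operators, and $\|\cdot\|_{\mathcal S_1}$ and $\|\cdot\|_{\mathcal S_2}$ for the trace and Hilbert--Schmidt norms. The operator $x\otimes y$ maps $z$ to $\langle x,z\rangle y$, and $|D|=(D^*D)^{1/2}$. Balls are closed. Balls, distances and separability in $\cL$ refer to the operator norm, so $\cK$ is separable and $\cL$ is not. For nonempty $\cA\subset\cL$, put
\[
\varrho(\cA)=\inf\{r>0:\ \text{countably many balls of radius $r$ in $\cL$ cover $\cA$}\}\in[0,\infty].
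\]
Thus $\varrho(\cA)=0$ if and only if $\cA$ is separable.

The essential norm $\ess D=\dist(D,\cK)$ is the largest point of the essential spectrum of $|D|$. The smallest point is the essential minimum modulus $\me(D)$ \citep{Bouldin}. They are also the largest and smallest limits of $\|Dx_i\|$ along weakly null sequences of unit vectors. This description gives
\begin{equation}\label{eq:me}
\me(D)\le\|DQ\|,\qquad |\me(D)-\me(D')|\le\ess{D-D'},\qquad \ess{DD'}\ge\me(D)\ess{D'},
\end{equation}
where $Q$ is any orthogonal projection of infinite rank.

\subsection{Estimable classes}

Let $C_{XX}=\E[X_t\otimes X_t]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and let $C_{XY}=\E[X_t\otimes Y_t]$. Their sample versions from $T$ observations are $\hC_{XX}$ and $\hC_{XY}$. An operator $A\in\cL$ is an OLPO if and only if $AC_{XX}=C_{XY}$ \citep[Corollary 2.1]{Seo}. By a \emph{model} we mean the law $\PP$ of a mean-zero weakly stationary sequence $\{Y_t,X_t\}$ that satisfies the following conditions, all taken from that paper.

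\begin{assumption}\label{as:model}
An OLPO exists, $C_{XX}$ has infinite rank, and $\|\hC_{XX}-C_{XX}\|$ and $\|\hC_{XY}-C_{XY}\|$ are $O_p(T^{-1/2})$.
\end{assumption}

The rate holds for independent and identically distributed (iid) pairs with finite fourth moments. Let $\Pi$ be the orthogonal projection onto the closure of $\ran C_{XX}$. If $A$ is one OLPO, the others are the $A'$ with $A'\Pi=A\Pi$. Hence $\|(B-A)\Pi\|$ is the distance from $B$ to the nearest OLPO, and we take it as the loss. It equals $\|B-A\|$ when the OLPO is unique.

An estimator $\hB=\{\hB_T\}$ is a sequence of $\cL$-valued functions of the sample such that $\hB_Tx$ is Borel measurable for every $x\in\cH$. Its \emph{limiting error} under a model is
\[
\err(\hB,\PP)=\inf\bigl\{r>0:\ \PP\{\|(\hB_T-A)\Pi\|>r\}\to0\bigr\}.
\]
The estimator is consistent under $\PP$ if this is zero. Let $\cP(\cA)$ be the set of models with an OLPO in $\cA$, and let $\cP_1(\cA)$ consist of those among them for which $C_{XX}$ is injective.

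\begin{definition}
A nonempty class $\cA\subset\cL$ is \emph{estimable} if one estimator is consistent under every model in $\cP(\cA)$. It is \emph{estimable under uniqueness} if one estimator is consistent under every model in $\cP_1(\cA)$.
\end{definition}

\section{Estimation}\label{sec:est}

Write $\hC_{XX}=\sum_j\hat\lambda_j\hat v_j\otimes\hat v_j$ with $\hat\lambda_1\ge\hat\lambda_2\ge\dots$, and let $k_T$ be a function of the sample not exceeding the rank of $\hC_{XX}$. The post-dimension reduction estimator and its projection are
\[
\hA=\hC_{XY}\sum_{j=1}^{k_T}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,\qquad \hP=\sum_{j=1}^{k_T}\hat v_j\otimes\hat v_j.
\]
We fix a rule for $k_T$ with the following property.

\begin{assumption}\label{as:k}
There are $c>0$ and $\gamma\in(0,1/2)$ such that, under every model, $k_T\to_p\infty$ and $\PP\{\hat\lambda_{k_T}\ge cT^{-\gamma}\}\to1$.
\end{assumption}

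The number of sample eigenvalues above $T^{-\gamma}$ is one such rule. The elbow-like rule of \citet{Seo} is another, because $C_{XX}$ has infinitely many positive spectral gaps. We first record what $\hA$ achieves.

\begin{proposition}\label{prop:pcr}
Under every model, $\|(\hA-A)\Pi\|\to_p\ess{A\Pi}$.
\end{proposition}

The whole limiting error comes from the discarded directions, on which $\hA$ is zero. Call $\tA$ a \emph{completion} of $\hA$ if $\tA\hP=\hA$. Equivalently, $\tA=\hA+\hB(I-\hP)$ for some $\hB$.

\begin{remark}
Completion does not affect the limit of the empirical MSPE. If $\|\tA\|=O_p(1)$, then
\[
T^{-1}\sum_{t=1}^T\|(\tA-\hA)X_t\|^2\le\|\tA\|^2\sum_{j>k_T}\hat\lambda_j\to_p0,
\]
since $\E\sum_{j>m}\hat\lambda_j\le\sum_{j>m}\lambda_j$ for each $m$. So $\tA$ is asymptotically optimal in the sense of \citet{Seo} whenever $\hA$ is.
\end{remark}

\subsection{The best limiting error and the case of a unique OLPO}

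Given a separable class $\cA$, choose a dense sequence $B_1,B_2,\dots$ in $\cA+\cK$ and put $\omega_n=2^{-n}/(1+\|B_n\|)$. Define $\tA$ by the convex program
\begin{equation}\label{eq:median}
\text{minimize}\quad \Omega(B)=\sum_{n\ge1}\omega_n\|B-B_n\|\quad\text{over all $B\in\cL$ with $B\hP=\hA$.}
\end{equation}

\begin{theorem}\label{thm:unique}
Let $\cA\subset\cL$ be nonempty.
\begin{enumerate}[(i)]
\item With the infima taken over all estimators,
\[
\inf_{\hB}\sup_{\PP\in\cP(\cA)}\err(\hB,\PP)=\inf_{\hB}\sup_{\PP\in\cP_1(\cA)}\err(\hB,\PP)=\varrho(\cA).
\]
\item If $\cA$ is separable, \eqref{eq:median} has a measurable solution $\tA$. Under every model with a unique OLPO $A$, whether or not $A\in\cA$,
\[
\err(\tA,\PP)\le2\dist(A,\cA+\cK).
\]
\end{enumerate}
In particular, $\cA$ is estimable under uniqueness if and only if it is separable.
\end{theorem}

\begin{example}\label{ex:1}
The class \eqref{eq:diag} has $\varrho=\overline a$. One ball centered at zero covers it. Conversely, given centers $B_1,B_2,\dots$, take $a_n=\pm\overline a$ with the sign opposite to that of $\langle B_nf_n,f_n\rangle$; then $\|A-B_n\|\ge\overline a$ for all $n$. This proves the impossibility asserted by \citet{Seo}, and it shows that $\hA$ has the smallest worst-case limiting error on this class.

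On $L^2[0,1]$, the multiplications by $1_{[0,h]}$, $0\le h\le1$, are at distance one from each other, so this class is not estimable. The operators $x\mapsto\beta x+Kx$ with $\beta$ continuous and $K$ compact form a separable class, which is therefore estimable under uniqueness. So is the closed algebra generated by $\cK$ and any countable family of operators.
\end{example}

For the class $\R I+\cK$ there is a completion in closed form, and it does not need uniqueness:
\begin{equation}\label{eq:scalar}
\tA_0=\hA+\hat a(I-\hP),\qquad \hat a=k_T^{-1}\sum_{j=1}^{k_T}\langle\hA\hat v_j,\hat v_j\rangle.
\end{equation}

\begin{proposition}\label{prop:scalar}
(i) Under every model, $\err(\tA_0,\PP)\le2\dist(A,\R I+\cK)$. (ii) If an estimator is consistent under every model in $\cP_1(I+\cK)$, then its limiting error is at least $2$ under some model with a unique OLPO of the form $\sum_j\pm f_j\otimes f_j$.
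\end{proposition}

Thus $\tA_0$ is consistent at \eqref{eq:diag} whenever $a_j$ converges, and the researcher need not know that it does. The operator in (ii) is within distance one of $\R I+\cK$, so the factor $2$ in Theorem~\ref{thm:unique}(ii) cannot be lowered. At that operator $\hA$ has limiting error one. The gain in consistency therefore has an unavoidable price elsewhere.

\subsection{Estimation without uniqueness}

By Theorem~\ref{thm:unique}(i), a separable class can be estimated to within any $r>0$ chosen in advance, whether or not $C_{XX}$ is injective. One would expect to obtain consistency by letting $r$ shrink slowly. Our main result shows that this can fail, and says exactly when. We consider classes with $\cA+\cK=\cA$, which leave the compact part of the operator unrestricted.

\begin{theorem}\label{thm:main}
Let $\cA\subset\cL$ be nonempty with $\cA+\cK=\cA$. Then $\cA$ is estimable if and only if it is separable and, for all $A,A_1,A_2,\ldots\in\cA$,
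\begin{equation}\label{eq:cond}
\me(A_n-A)\to0\quad\text{implies}\quad\ess{A_n-A}\to0.
\end{equation}
In that case some completion of $\hA$ is consistent under every model in $\cP(\cA)$.
\end{theorem}

To see why \eqref{eq:cond} is needed, suppose that $D$ is large on one infinite dimensional subspace and nearly zero on another. If the predictor varies close to the second subspace, the effect of $D$ is faint, and a small compact operator can imitate it in any finite number of directions. A consistent estimator must eventually react to this faint effect. It does not know the exact position of the directions it has yet to see, so it can react correctly only by adopting $D$ in full. One further direction, on which $D$ is large and the true operator vanishes, then exposes a large error. This can happen infinitely often with ever fainter imitations, whose sum is still compact.

\begin{example}\label{ex:2}
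The classes $\cK$ and $D+\cK$ are each estimable for every $D$. Their union is estimable if and only if $D$ is compact or $\me(D)>0$. If $D$ is multiplication by a continuous $\beta\not\equiv0$ on $L^2[0,1]$, then $\me(D)=\min|\beta|$, so the union is estimable if and only if $\beta$ has no zero. In particular, the class $x\mapsto\beta x+Kx$ of Example~\ref{ex:1} is estimable under uniqueness but is not estimable.
\end{example}

\begin{corollary}\label{cor:linear}
Let $\cA$ be a linear subspace of $\cL$ that contains $\cK$.
\begin{enumerate}[(i)]
\item $\cA$ is estimable if and only if it is separable and there is $c>0$ with $\me(D)\ge c\ess D$ for all $D\in\cA$.
\item If $\cA$ is estimable and $I\in\cA$, every self-adjoint member of $\cA$ lies in $\R I+\cK$.
\item If $\cA\neq\cK$ is an algebra, it is estimable if and only if $I\in\cA$ and $\cA/\cK$ is isomorphic to the reals, the complex numbers or the quaternions.
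\end{enumerate}
\end{corollary}

By (ii), the linear class covered by the simple estimator \eqref{eq:scalar} cannot be enlarged by any further operator of the form \eqref{eq:diag}, unless uniqueness is assumed.

\begin{remark}\label{rem:credit}
Topological criteria for the existence of consistent procedures go back to \citet{LS} and \citet{DP} in statistics, and to \citet{Vin} for ill-posed problems. Theorem~\ref{thm:unique} belongs to this tradition. Selecting the first candidate compatible with the data is the device of \citet{Cover}. The penalty in \eqref{eq:median} adapts Kadec's renorming argument \citep[see][]{DGZ}, and an optimal factor of $2$ also appears in density estimation \citep{BKM}. Our lower bounds use the familiar method of misleading a procedure along a sequence of sample sizes. In the criteria just cited, the metric of the loss is fixed. In Theorem~\ref{thm:main} it depends on the unknown $\Pi$, and this is the source of condition \eqref{eq:cond}.
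\end{remark}

\section{Discussions and extensions}\label{sec:disc}

\subsection{Gaussian observations with a unique OLPO}

The lower bounds of Section~\ref{sec:est} use discrete distributions, so it is natural to ask whether they survive in the standard functional linear model. By a \emph{Gaussian model} we mean iid pairs with $Y_t=AX_t+\varepsilon_t$, where $X_t$ and $\varepsilon_t$ are independent centered Gaussian elements of $\cH$ and $C_{XX}$ has infinite rank. A class is Borel if it belongs to the $\sigma$-field generated by the maps $B\mapsto Bx$.

\begin{proposition}\label{prop:gauss1}
Fix a known injective $C_{XX}$, and consider the Gaussian models with this predictor covariance.
\begin{enumerate}[(i)]
\item Suppose $\sum_j\lambda_j^{1/2}<\infty$. For every nonseparable Borel class $\cA$ there is a noise covariance under which no estimator is consistent at all $A\in\cA$, even if that covariance is known.
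\item Suppose $\sum_j\lambda_j^{1/2}=\infty$. There are a Borel subspace $\cA$ isometric to $\ell^\infty$ and an estimator such that $\E\|\hB_T-A\|^2\le2\,\E\|Y_1\|^2/T$ for all $A\in\cA$ and all noise covariances.
\end{enumerate}
\end{proposition}

Brownian motion and the Brownian bridge have $\lambda_j\asymp j^{-2}$ and fall just inside case (ii).

\subsection{Gaussian observations without uniqueness}

The obstruction in Example~\ref{ex:2} does not depend on discreteness either.

\begin{proposition}\label{prop:gauss2}
If $\me(D)=0<\ess D$, no estimator is consistent under all Gaussian models with an OLPO in $\cK\cup(D+\cK)$.
\end{proposition}

\subsection{Requirement of a rate for the sample covariances}

The exponent $1/2$ in Assumption~\ref{as:model} plays no special role. Our estimators work equally with a rate $T^{-\beta}$ if $\gamma<\beta$ in Assumption~\ref{as:k}. With no rate at all, however, the answer changes. The next result parallels the one of \citet{DP} for hypotheses about a mean.

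\begin{proposition}\label{prop:norate}
Let $\cA$ be bounded. Consider mean-zero sequences with finite second moments, injective $C_{XX}$ and OLPO in $\cA$, with no rate assumed. The following are equivalent: (a) one estimator is consistent for all such iid sequences; (b) one estimator is consistent for all such strictly stationary ergodic sequences; (c) every sequence in $\cA$ that converges strongly to a member of $\cA$ converges in norm.
\end{proposition}

For example, the countable class $\{0\}\cup\{f_n\otimes f_n:n\ge1\}$ fails (c).

\section{Concluding remarks}\label{sec:concl}

Compactness describes what the post-dimension reduction estimator recovers, but it is not the limit of what can be estimated. When the OLPO is unique, that limit is separability. When it is not, removing the unidentified part from the loss does not remove the difficulty, and condition \eqref{eq:cond} is needed as well. Our characterizations concern consistency under each fixed model and give no uniform rates. We have not characterized estimability for classes that are not closed under compact perturbations. Nor have we treated the submodel of autoregressions with independent innovations, where the predictor and the noise cannot be chosen separately.

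\appendix
\section*{Appendix}
\section{Mathematical proofs}

\subsection{Useful lemmas}

Put $\eta_T=1/\log(T+1)$. Given operators $B_1,B_2,\dots$ and $r>0$, let $\hat n(r)$ be the least $n\le T$ with $\|\hA-B_n\hP\|\le r+\eta_T$. If there is none, let $\hat n(r)=1$.

\begin{lemma}\label{lem:basic}
Under every model, the following hold.
\begin{enumerate}[(i)]
\item $\hP\Pi=\hP$ almost surely, and $\|\hA-A\hP\|=o_p(\eta_T)$.
\item $\|K(\Pi-\hP)\|\to_p0$ for every $K\in\cK$, and $\|B\hP\|\to_p\|B\Pi\|$ for every $B\in\cL$.
\item If $n(r)=\min\{n:\|(A-B_n)\Pi\|\le r\}$ exists, then $\PP\{\hat n(r)=n(r)\}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E\|(I-\Pi)X_t\|^2=0$, the range of $\hC_{XX}$ lies in that of $\Pi$. Also,
\[
\hA-A\hP=(\hC_{XY}-A\hC_{XX})\sum_{j\le k_T}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,
\]
which has norm $O_p(T^{\gamma-1/2})$.

(ii) By Weyl's inequality, $\|(I-\hP)C_{XX}\|\le\lambda_{k_T+1}+2\|\hC_{XX}-C_{XX}\|\to_p0$. So $(\Pi-\hP)x\to_p0$ for $x\in\ran C_{XX}$, and hence for all $x\in\cH$. The first claim follows for finite rank $K$, and then by approximation. For the second, $\|B\hP\|\le\|B\Pi\|$, while $\|B\hP\|\ge\|B\hP x\|\to_p\|B\Pi x\|$ for every unit vector $x$.

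(iii) By (i), the index $n(r)$ meets the inequality defining $\hat n(r)$ with probability tending to one. By (i) and (ii), each of the finitely many smaller indices fails it with probability tending to one.
\end{proof}

For an orthonormal sequence $\mathbf x=\{x_j\}$ and $A\in\cL$, let $\PP_{\mathbf x,A}$ be the law of $X_t=S_tx_{J_t}$ and $Y_t=AX_t$. Here all $S_t$ and $J_t$ are independent, $S_t$ is a uniform sign, and $J_t=j$ with probability $2^{-j}$.

\begin{lemma}\label{lem:couple}
$\PP_{\mathbf x,A}$ is a model with OLPO $A$, and $\Pi$ projects onto the closed span of $\mathbf x$. If $x_j=x_j'$ and $Ax_j=A'x_j'$ for all $j<i$, then the samples of size $T$ built for $(\mathbf x,A)$ and $(\mathbf x',A')$ from the same $S_t,J_t$ coincide with probability at least $1-T2^{1-i}$.
\end{lemma}

\begin{proof}
The pairs are iid, centered and bounded, and $C_{XX}=\sum_j2^{-j}x_j\otimes x_j$. The samples coincide unless $J_t\ge i$ for some $t\le T$.
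\end{proof}

\subsection{Proofs of the theoretical results}

By Lemma~\ref{lem:basic}(i), any completion $\tA=\hA+\hB(I-\hP)$ satisfies
\begin{equation}\label{eq:decomp}
\|(\tA-A)\Pi\|=\|(\hB-A)(\Pi-\hP)\|+o_p(1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:pcr}]
Since $\hP$ has finite rank, for every $K\in\cK$ we have
\[
\ess{A\Pi}\le\|A(\Pi-\hP)\|\le\|A\Pi-K\|+\|K(\Pi-\hP)\|.
\]
Apply \eqref{eq:decomp} with $\hB=0$ and Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
(i) Suppose that the balls of radius $r$ about $B_1,B_2,\dots$ cover $\cA$. By \eqref{eq:decomp} and Lemma~\ref{lem:basic}(iii), the completion $\hA+B_{\hat n(r)}(I-\hP)$ has limiting error at most $r$ on $\cP(\cA)$. So both infima are at most $\varrho(\cA)$.

For the reverse inequality, let $\mathcal D$ be the countable set of finite rational combinations of the $f_j$. Any $y\in\cH$ can be written as $\sum_{l\ge1}q_l$ with $q_l\in\mathcal D$, $\|q_1\|\le\|y\|+1$ and $\|q_l\|\le2^{-l}$ for $l\ge2$. The random element equal to $2^lq_l$ with probability $2^{-l}$ lies in $\mathcal D$, has mean $y$, and has norm at most $2\|y\|+2$.

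Given $A\in\cA$, generate iid pairs with $X_t=S_tf_{J_t}$ and, conditionally on $X_t$, with $Y_t$ drawn in this way for $y=AX_t$. This is a model in $\cP_1(\cA)$ with OLPO $A$. For every $A$ its observations lie in the same countable set $\mathcal D^2$, and on such samples an estimator takes only countably many values. If its limiting error is less than $r$ for every $A\in\cA$, the balls of radius $r$ about these values cover $\cA$. Hence $r\ge\varrho(\cA)$.

(ii) The function $\Omega$ is finite, $1$-Lipschitz in norm, and lower semicontinuous in the weak operator topology. Since $\hA$ is feasible, we may restrict \eqref{eq:median} to the ball about zero of radius $\lceil\|B_1\|+\Omega(\hA)/\omega_1\rceil$. This ball is compact and metrizable in the weak operator topology, and the constraint defines a closed subset of it. A Borel function on a Borel set with nonempty compact sections, lower semicontinuous on each section, has a Borel sectionwise minimizer \citep{BP}. Applying this for each value of the radius gives a measurable $\tA$.

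Now let $\Pi=I$, and put $d_n=\|A-B_n\|$ and $\tilde d_n=\|\tA-B_n\|$. The operator $\hA+A(I-\hP)$ is feasible and is within $o_p(1)$ of $A$. Therefore
\begin{equation}\label{eq:omega}
\sum_n\omega_n(\tilde d_n-d_n)\le o_p(1).
\end{equation}
On the other hand, $\tilde d_n\ge\|\hA-B_n\hP\|\to_pd_n$ by Lemma~\ref{lem:basic}. As $(d_n-\tilde d_n)_+\le d_n$ and $\sum_n\omega_nd_n<\infty$, it follows that $\sum_n\omega_n(d_n-\tilde d_n)_+\to_p0$. Together with \eqref{eq:omega}, this gives $\sum_n\omega_n(\tilde d_n-d_n)_+\to_p0$. So for each $n$,
\[
\|\tA-A\|\le\tilde d_n+d_n\le2d_n+o_p(1).
\]
Taking the infimum over $n$ proves (ii). The last assertion of the theorem follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
(i) Write $A=aI+K+R$ with any $a\in\R$ and $K\in\cK$. The quantity $|k_T^{-1}\sum_{j\le k_T}\langle K\hat v_j,\hat v_j\rangle|$ is at most the average of the $k_T$ largest singular values of $K$, which is $o_p(1)$. By Lemma~\ref{lem:basic}(i), $|\hat a-a|\le\|R\|+o_p(1)$. Then \eqref{eq:decomp} and Lemma~\ref{lem:basic}(ii) bound the loss by $2\|R\|+o_p(1)$.

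(ii) Let $\mathbf f=\{f_j\}$. We choose increasing integers $T_m$ and $i_m$ in turn. Let $A_m\in I+\cK$ be diagonal, with entries $-1$ at $i_1,\dots,i_{m-1}$ and $1$ elsewhere. Choose $T_m$ with $\PP_{\mathbf f,A_m}\{\|\hB_{T_m}-A_m\|\le1/m\}\ge3/4$, and then $i_m$ with $T_m2^{1-i_m}\le1/4$. Let $A$ have entries $-1$ at all the $i_m$ and $1$ elsewhere. By Lemma~\ref{lem:couple}, for every $m$ we have $\|(\hB_{T_m}-A)f_{i_m}\|\ge2-1/m$ with $\PP_{\mathbf f,A}$-probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let $\{B_n\}$ be a dense sequence in $\cA$, and write $\hB^{(m)}=B_{\hat n(1/m)}$. Let $\widehat M$ be the largest $M\le T$ such that
\begin{equation}\label{eq:accept}
\me(\hB^{(M)}-\hB^{(m)})\le2/m\quad\text{for all }m\le M.
\end{equation}
The value $M=1$ always qualifies. Put $\hB=\hB^{(\widehat M)}\in\cA$.

Fix a model with an OLPO $A\in\cA$, and let $B^{(m)}=B_{n(1/m)}$, so that $\|(B^{(m)}-A)\Pi\|\le1/m$. Since $\Pi$ has infinite rank, \eqref{eq:me} gives
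\[
\me(B^{(m)}-A)\le1/m,\qquad \me(B^{(M)}-B^{(m)})\le2/m\quad(m\le M).
\]
The first inequality and \eqref{eq:cond} show that $\ess{B^{(m)}-A}\to0$. The second and Lemma~\ref{lem:basic}(iii) show that each fixed $M$ satisfies \eqref{eq:accept} with probability tending to one, so $\widehat M\to_p\infty$. Hence, for each fixed $m$ and with probability tending to one,
\[
\me(\hB-A)\le\me(\hB-B^{(m)})+\ess{B^{(m)}-A}\le2/m+\ess{B^{(m)}-A}.
\]
Thus $\me(\hB-A)\to_p0$. By \eqref{eq:cond}, for each $\epsilon>0$ there is $\epsilon'>0$ such that every $B\in\cA$ with $\me(B-A)<\epsilon'$ has $\ess{B-A}<\epsilon$. Therefore $\ess{\hB-A}\to_p0$.

A bounded linear surjection between Banach spaces has a continuous right inverse, possibly nonlinear \citep{BG}. Let $\phi:\cL/\cK\to\cL$ be one for the quotient map. Then $\phi(\hB+\cK)\to_p\phi(A+\cK)$ in norm, and $\phi(A+\cK)-A$ is compact. By \eqref{eq:decomp} and Lemma~\ref{lem:basic}(ii), the completion $\hA+\phi(\hB+\cK)(I-\hP)$ is consistent. It is measurable because $\hB$ takes finitely many values for each $T$.

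\emph{Necessity.} Separability is necessary by Theorem~\ref{thm:unique}. Suppose that $\hB$ is consistent on $\cP(\cA)$ and that \eqref{eq:cond} fails. Passing to a subsequence, we obtain $\delta>0$ and $A,A_n\in\cA$ such that $D_n=A_n-A$ satisfies
\[
\me(D_n)<2^{-n}\delta,\qquad \ess{D_n}>\delta.
\]
We build an orthonormal sequence and a compact operator in stages. At the start of stage $n$ we have orthonormal vectors $x_1,\dots,x_N$, the projection $P$ onto their span, and an operator $K$ with $K=KP$. Initially $N=0$ and $K=0$. Put
\[
A'=A+K+D_n(I-P).
\]
This differs from $A_n$ by a finite rank operator, so $A'\in\cA$.

The spectral subspaces of $|D_n|$ for $[0,2^{-n}\delta]$ and $[\delta,\infty)$ are orthogonal and infinite dimensional. Choose orthonormal sequences $\{u_j\}_{j>N}$ in the first and $\{z_j\}_{j>N}$ in the second, both orthogonal to $x_1,\dots,x_N$. Choose $\theta\in(0,\pi/2)$ with $\|D_n\|\sin\theta\le2^{-n}\delta$. For a sequence of signs $\sigma$, define the orthonormal sequence $\mathbf x^\sigma$ by
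\[
x_j^\sigma=x_j\quad(j\le N),\qquad x_j^\sigma=u_j\cos\theta+\sigma_jz_j\sin\theta\quad(j>N).
\]
On the span of $\{x_j^\sigma\}_{j>N}$, the operator $D_n$ has norm at most $2^{1-n}\delta$.

Draw the signs independently and uniformly, and then draw the sample from $\PP_{\mathbf x^\sigma,A'}$. By consistency and dominated convergence there is $T_n\ge n$ such that
\begin{equation}\label{eq:good}
\sup_j\|(\hB_{T_n}-A')x_j^\sigma\|\le(\delta/2)\sin\theta
\end{equation}
with probability at least $15/16$. Choose $i>N$ with $T_n2^{1-i}\le1/8$, and let $\sigma'$ be $\sigma$ with its $i$th sign reversed. Since $\sigma'$ has the same law as $\sigma$, \eqref{eq:good} holds for $\sigma'$ and its sample with the same probability. By Lemma~\ref{lem:couple}, with probability at least $3/4$ both bounds hold and the two samples coincide. As $x_i^\sigma-x_i^{\sigma'}=\pm2z_i\sin\theta$, on this event
\begin{equation}\label{eq:forced}
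\|(\hB_{T_n}-A')z_i\|\le\delta/2.
\end{equation}
We can therefore fix a $\sigma$ for which \eqref{eq:forced} has $\PP_{\mathbf x^\sigma,A'}$-probability at least $3/4$.

To end the stage, set $x_j=x_j^\sigma$ for $N<j<i$, and set $x_i=z_i$. Replace $K$ by $K+D_nQ$, where $Q$ projects onto the span of $\{x_j\}_{N<j<i}$, and replace $N$ by $i$.

The increments $D_nQ$ have finite rank and norm at most $2^{1-n}\delta$. Their sum $K_\infty$ is thus compact, and $A_\infty=A+K_\infty\in\cA$. Let $\mathbf x$ be the resulting sequence, and consider $A'$, $i$ and $z_i$ from stage $n$. Later increments vanish on $x_1,\dots,x_i$, so $A_\infty x_j=A'x_j$ for $j<i$. By Lemma~\ref{lem:couple}, \eqref{eq:forced} has probability at least $1/2$ under $\PP_{\mathbf x,A_\infty}$. Under this model $z_i\in\ran\Pi$, and $\|(A'-A_\infty)z_i\|=\|D_nz_i\|\ge\delta$. Hence $\|(\hB_{T_n}-A_\infty)\Pi\|\ge\delta/2$ with probability at least $1/2$ for every $n$, which contradicts consistency.
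\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
(i) Both $\me$ and $\ess\cdot$ are homogeneous, so on a subspace \eqref{eq:cond} is equivalent to the stated inequality.

(ii) If $D\in\cA$ is self-adjoint and $a$ lies in its essential spectrum, then $\me(D-aI)=0$. By (i), $D-aI$ is compact.

(iii) If $\cA$ is estimable, (i) and \eqref{eq:me} give $\ess{DD'}\ge c\ess D\ess{D'}$ on $\cA$. A nonzero real normed algebra without nonzero topological divisors of zero is isomorphic to the reals, the complex numbers or the quaternions \citep{Kap}, and this applies to $\cA/\cK$. If $U+\cK$ is its unit, then $U(I-U)$ is compact and $\me(U)>0$. By \eqref{eq:me}, $I-U$ is compact, so $I\in\cA$.

Conversely, under the stated conditions $\cA$ is separable, and every non-compact $D\in\cA$ is invertible modulo $\cK$, so that $\me(D)>0$. By \eqref{eq:me}, $\me$ is continuous on the compact unit sphere of $\cA/\cK$. It has a positive minimum there, and (i) applies.
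\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss1}]
(i) Intersecting $\cA$ with a large ball, we may assume that it is bounded and that, for some $r>0$, countably many balls of radius $r$ do not cover it. A ball of $\cL$ is Polish in the strong operator topology, and a Borel subset of a Polish space carries a finer Polish topology \citep[Theorem 13.1]{Kechris}. Let $d$ be a complete metric for such a topology on $\cA$.

Remove from $\cA$ every $d$-open set that can be covered by countably many norm balls of radius $r$. By second countability, the removed part can be so covered. The remainder $F$ is therefore nonempty and $d$-closed. Every $d$-neighborhood of any $B\in F$ contains a point of $F$ at norm distance more than $r$ from $B$, since otherwise $B$ would have been removed.

Because $C_{XX}^{1/2}$ has finite trace, $B\mapsto BC_{XX}^{1/2}$ is $d$-continuous in trace norm. So we can define $A_s\in F$ for finite binary words $s$ as follows. Start from any point of $F$, put $A_{s0}=A_s$, and choose $A_{s1}$ with
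\[
\|A_{s1}-A_s\|>r,\qquad d(A_{s1},A_s)\le2^{-|s|},\qquad \|G_s\|_{\mathcal S_1}\le16^{-|s|},
\]
where $G_s=(A_{s1}-A_s)C_{XX}^{1/2}$ and $|s|$ is the length of $s$. Each infinite word $\sigma$ gives a limit $A_\sigma\in F$. Take the noise covariance
\[
C_\varepsilon=C_{XX}+\sum_s4^{|s|}|G_s^*|,
\]
which is injective and has finite trace. Since $C_\varepsilon\ge4^{|s|}|G_s^*|$, the operator $C_\varepsilon^{-1/2}|G_s^*|^{1/2}$ is defined on $\cH$ and has norm at most $2^{-|s|}$. The polar decomposition then gives $\|C_\varepsilon^{-1/2}G_s\|_{\mathcal S_2}\le2^{-|s|}$. Summing along a word $\sigma$ that extends $s$, we obtain
\[
\|C_\varepsilon^{-1/2}(A_\sigma-A_s)C_{XX}^{1/2}\|_{\mathcal S_2}\le2^{1-|s|}.
\]
By the Cameron--Martin formula, the Kullback--Leibler divergence between the laws of $T$ observations under $A_\sigma$ and $A_s$ is $T/2$ times the square of this norm. By Pinsker's inequality, their total variation distance is at most $T^{1/2}2^{-|s|}$.

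Suppose that $\hB$ is consistent at every $A\in\cA$. Given a word $s$, choose $T$, as large as we like, such that $\|\hB_T-A_s\|\le r/2$ with probability at least $3/4$ under $A_s$. Append zeros to $s$ until its length $m$ satisfies $T^{1/2}2^{-m}\le1/4$, and then append a one. The set $\{B:\|B-A_s\|>r\}$ is strongly open, so after enough further zeros it contains $A_\sigma$ for every continuation $\sigma$. Under each such $A_\sigma$, we have $\|\hB_T-A_\sigma\|>r/2$ with probability at least $1/2$. Repeating this step with increasing $T$ produces a $\sigma$ at which $\hB$ is inconsistent.

(ii) Let $\{v_j\}$ be an eigenbasis of $C_{XX}$. Partition the indices into finite blocks $N_1,N_2,\dots$ with $L_b=\sum_{j\in N_b}\lambda_j^{1/2}\ge1$, and let $P_b$ project onto the span of $\{v_j\}_{j\in N_b}$. Take $\cA=\{\sum_ba_bP_b:a\in\ell^\infty\}$ and
\[
\hat a_b=\frac1{TL_b}\sum_{t=1}^T\sum_{j\in N_b}\lambda_j^{-1/2}\langle X_t,v_j\rangle\langle Y_t,v_j\rangle.
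\]
Then $\hat a_b$ has mean $a_b$ and variance $T^{-1}L_b^{-2}\sum_{j\in N_b}(2a_b^2\lambda_j+\E\langle\varepsilon_t,v_j\rangle^2)$. So $\E\sum_b(\hat a_b-a_b)^2\le2\,\E\|Y_1\|^2/T$. The operator $\hB_T=\sum_b\hat a_bP_b$ is thus bounded almost surely (set it to zero otherwise), and it satisfies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss2}]
\emph{The models.} Fix $0<\delta<\ess D$. For $b\ge1$, choose inductively unit vectors $z_b$ and subspaces $U_{b,1},\dots,U_{b,b}$ of dimension $4^b$, all mutually orthogonal, such that $\|Dz_b\|\ge\delta$ and $D$ has norm at most $2^{-b}$ on $U_b=\bigoplus_lU_{b,l}$. This is possible because the relevant spectral subspaces of $|D|$ are infinite dimensional. Put $H_b=U_b\oplus\R z_b$.

Let $\ell=\{\ell_b\}$ be integers with $0\le\ell_b\le b$. For each $b$ with $\ell_b>0$, independently draw a parameter $w_b\sim N(0,4^{-b}I)$ in $U_{b,\ell_b}$. Almost surely $\|w_b\|\to1$ along these $b$. Given $w=\{w_b\}$, the observations are iid copies of
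\[
X=\sum_bc_bV_b,\qquad Y=D\sum_bc_b\bigl(1\{\ell_b>0\}V_b+M_bZ_b\bigr),\qquad V_b=\sum_{l=1}^b2^lG_{b,l}+\zeta_bz_b.
\]
Here $G_{b,l}$ and $Z_b$ are independent standard Gaussian vectors in $U_{b,l}$ and $H_b$. If $\ell_b>0$, then $\zeta_b=\langle w_b,G_{b,\ell_b}\rangle$. If $\ell_b=0$, then $\zeta_b$ is an independent standard normal variable. With $w$ integrated out, $\E\|V_b\|^2$ does not depend on $\ell$. We take $M_b^2=4^b\E\|V_b\|^2$, and $c_b>0$ with $\sum_bc_b^2M_b^2\dim H_b<\infty$.

For almost every $w$ this is a Gaussian model, with $\Pi=\sum_b\Pi_b$. The range of $\Pi_b$ is $H_b$ if $\ell_b=0$, and otherwise it is
\begin{equation}\label{eq:graph}
\{x+2^{-\ell_b}\langle w_b,x\rangle z_b:\ x\in U_b\}.
\end{equation}
Both $A'=D-D\sum_{\ell_b=0}\Pi_b$ and $A''=D\sum_{\ell_b>0}\Pi_b$ are OLPOs. The first does not depend on $w$, and it lies in $D+\cK$ if only finitely many $\ell_b$ vanish. The second is compact if the nonzero $\ell_b$ tend to infinity, because
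\[
\Bigl\|D\sum_{b>N,\ \ell_b>0}\Pi_b\Bigr\|\le2^{-N}+\|D\|\sup_{b>N,\ \ell_b>0}2^{-\ell_b}\|w_b\|.
\]

\emph{Distant blocks are hidden.} Let $\mathbb Q_\ell$ be the joint law of $w$ and the observations. A sample of size $T$ is a fixed function of independent blocks, where block $b$ consists of the $T$ copies of $(V_b,1\{\ell_b>0\}V_b+M_bZ_b)$. We compare its law when $\ell_b>0$ with its law when $\ell_b=0$.

Deleting $V_b$ from the second component is a Gaussian shift and costs at most $T^{1/2}2^{-b-1}$ in total variation. Given the $G$'s, the $T$ copies of $\zeta_b$ have law $N(0,W)$, where $W$ is $4^{-b}$ times the Gram matrix of the copies of $G_{b,\ell_b}$. We have $\E\|W-I\|_{\mathcal S_2}^2=T(T+1)4^{-b}$. The total variation distance from $N(0,W)$ to $N(0,I)$ is at most $2\|W-I\|_{\mathcal S_2}$: this follows from Pinsker's inequality if the norm is at most $1/2$, and is trivial otherwise. The two laws of the block are therefore within $4T2^{-b}$. Consequently, if $\ell$ and $\ell'$ agree for $b<i$, the laws of the sample under $\mathbb Q_\ell$ and $\mathbb Q_{\ell'}$ are within $16T2^{-i}$.

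\emph{A consistent estimator must adopt $D$.} Suppose that $\hB$ is consistent under all the models in the statement, and let $\ell_b=n\ge1$ for all large $b$. Put $\Delta_T=\hB_T-A'$. By dominated convergence, $\|\Delta_T\Pi\|\to0$ in $\mathbb Q_\ell$-probability.

For large $i$, form $w_i'$ from $w_i$ by reversing its component orthogonal to the $T$ copies of $G_{i,n}$. Replacing $w_i$ by $w_i'$ preserves the joint law and leaves the sample unchanged. If $\Pi'$ is the corresponding projection, $\|\Delta_T\Pi'\|$ thus has the same law as $\|\Delta_T\Pi\|$. Take $x$ to be the unit vector along $w_i-w_i'$, apply $\Delta_T$ to the two resulting vectors \eqref{eq:graph}, and subtract. This gives
\[
2^{-n}\|w_i-w_i'\|\,\|\Delta_Tz_i\|\le(1+\|w_i\|)\bigl(\|\Delta_T\Pi\|+\|\Delta_T\Pi'\|\bigr).
\]
For fixed $T$ and $i\to\infty$, we have $\|w_i\|\to_p1$ and $\|w_i-w_i'\|\to_p2$. Since $A'z_i=Dz_i$, for all large $T$ and then all large $i$,
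\begin{equation}\label{eq:gforced}
\mathbb Q_\ell\{\|\hB_Tz_i\|\ge\delta/2\}\ge3/4\qquad\text{and}\qquad16T2^{-i}\le1/4.
\end{equation}

\emph{Conclusion.} Start with $\ell_b=1$ for all $b$. At stage $n$, choose $T_n\ge n$ and $i_n\ge n$, with $i_n>i_{n-1}$, satisfying \eqref{eq:gforced}. Then reset $\ell_{i_n}=0$ and $\ell_b=n+1$ for $b>i_n$. For the limiting sequence, $A''$ is compact almost surely, $z_{i_n}\in\ran\Pi$, and $A''z_{i_n}=0$. By \eqref{eq:gforced} and the total variation bound, $\|(\hB_{T_n}-A'')\Pi\|\ge\delta/2$ with probability at least $1/2$ for every $n$. But consistency for almost every $w$ makes this probability tend to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norate}]
Clearly (b) implies (a). Assume (c), and fix a strongly dense sequence in $\cA$. Let $\hB_T$ be its first member $B$ that minimizes $\|B\hC_{XX}-\hC_{XY}\|_{\mathcal S_2}$ over $\cA$ to within $1/T$. The ergodic theorem and the boundedness of $\cA$ give $(\hB_T-A)C_{XX}\to0$ almost surely. As $\ran C_{XX}$ is dense, $\hB_T\to A$ strongly, and hence in norm. This proves (b).

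Now assume (a), and suppose that $A_n\to A$ strongly in $\cA$ with $\|A_n-A\|>\delta>0$. Let $M$ bound the norms in $\cA$. We first show how to move the OLPO of a law $\mu$ of $(X,Y)$, centered and with injective $C_{XX}$, to a different $B\in\cA$. Take a singular value decomposition $BC_{XX}-C_{XY}=\sum_js_ju_j\otimes y_j$, put $s=\sum_js_j>0$, and fix $p\in(0,1)$. Let $\nu$ give mass $s_j/(2s)$ to each of the points
\[
\pm\{s(1-p)/p\}^{1/2}\,(u_j,\ Bu_j+y_j).
\]
Under $(1-p)\mu+p\nu$ we have $\E[X\otimes(Y-BX)]=0$, so $B$ is the unique OLPO. The second moment of the measure $p\nu$ is at most $s\{1+(M+1)^2\}$, however small $p$ is.

Start from any centered law with unique OLPO $A$. At stage $m$, choose $n$ with $\|(A_n-A)C_{XX}\|_{\mathcal S_1}\le2^{-m}$ for the current law, and move the OLPO to $A_n$. Choose $T_m\ge m$ such that $\|\hB_{T_m}-A_n\|\le\delta/2$ with probability at least $3/4$ under the new law. Then move the OLPO back to $A$; this second move has $s\le(1+2M)2^{-m}$. In the $l$th move overall, take $p=2^{-l}/(4T)$, where $T$ is the largest sample size chosen so far (initially $1$).

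The values of $p$ and of $s$ are summable. So the laws converge in total variation, and their covariances converge in trace norm to those of the limit. The limit is centered, has finite second moments, and dominates a multiple of the initial law. Its unique OLPO is therefore $A$. Its law for $T_m$ observations is within $1/4$ of the one used to choose $T_m$. Hence $\|\hB_{T_m}-A\|>\delta/2$ with probability at least $1/2$ for all $m$, contradicting (a).
\end{proof}

\end{document}
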